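\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}

\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hF}{\widehat{F}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{conjecture}[definition]{Conjecture}

\begin{document}

\title{On universal dynamics in converting exhausters of two planar convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that repeated conversion of an exhauster with only two members can reproduce any orbit of any continuous self-map of a compact metric space.

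Demyanov and Ryabova conjectured that repeated conversion of a finite family of polytopes ends in a cycle of length at most two. Sang proved this for families of faces of a simplex, and Roshchina disproved it in general with four polytopes in the plane. We give a counterexample with two polygons, which is the least possible number.

Our main result concerns convex sets that are not polytopes. For every orbit as above, we construct two compact convex sets in the plane whose odd-numbered conversions, from the seventh on, follow that orbit exactly, up to a topological embedding. In particular, there is a single pair whose conversions never repeat, approach no cycle, and accumulate on a copy of every compact metric dynamical system.
\end{abstract}

\section*{Introduction}

Exhausters, introduced by Demyanov \cite{Dem99}, describe a positively homogeneous function by a family of convex sets. A family $\Omega$ of compact convex sets is an upper exhauster of $h$ if
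$$h(d)=\inf_{D\in\Omega}\max_{v\in D}\langle v,d\rangle,$$
and a lower exhauster if the same holds with $\sup\min$ in place of $\inf\max$. The converter \cite{Dem00} turns an exhauster of either kind into one of the other kind. Two conversions therefore give a new description of the original function, and it is natural to ask whether these descriptions settle down.

For a finite family of polytopes the process must cycle, because it creates no new vertices. Demyanov and Ryabova \cite{DR} conjectured that the cycle has length at most two. Sang \cite{Sang} proved this when the convex hull of the family is a simplex and every member is a face of it, and reformulated the problem in terms of orderings of the vertex set. Daniilidis and Petitjean \cite{DP} proved it when the vertices are in convex position and the family contains enough polytopes with the least number of vertices. Roshchina \cite{Ros} then found four polytopes in the plane that lead to a cycle of length four.

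Roshchina's example leaves room for two extensions of the positive results. The conjecture might hold for exhausters with fewer members, in particular for the minimum of two sublinear functions. Also, an arbitrary finite exhauster, polyhedral or not, might still reach a cycle of some length, or at least approach one. We show that neither extension holds.

First, a hexagon and a triangle can lead to a cycle of length four (Theorem~\ref{thm:polygons}). Second, let $\varphi$ be a continuous self-map of a compact metric space and let $z$ be a point of that space. There are two non-polyhedral compact convex sets in the plane whose $(2n+7)$-th conversion is $\Theta(\varphi^n(z))$ for all $n\ge0$, where $\Theta$ is a topological embedding that conjugates $\varphi$ to the double conversion (Theorem~\ref{thm:main}). In both results the number of sets and the dimension are as small as possible. In both, the convex hull of the two sets is a triangle, so Sang's theorem fails if only its assumption on the convex hull is kept.

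We use two ideas from earlier work. Following \cite{Sang}, we replace convex sets by the points that generate them, although we keep the directions in which ties occur. From the example in \cite{Ros} we take the idea of a mirror-symmetric configuration in which a point on one side hides a point on the other. The new step is to arrange this hiding along two arcs so that every double conversion magnifies a pattern of gaps. The whole future of the orbit can then be stored, at smaller and smaller scales, next to one corner of one of the two sets.

We first define the converter for compact convex sets. Then we introduce a planar configuration on which the double conversion reduces to an operation on functions of one variable. The two polygons are a short application of this reduction. In the final section we show that the same operation contains the shift over the Hilbert cube, and deduce the main result.

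\section*{Preliminaries}

A \emph{family} is a nonempty, uniformly bounded collection of nonempty compact sets. A \emph{direction} is a nonzero vector, considered up to a positive factor.

\begin{definition}
For a nonempty compact set $D$ and a direction $d$, put
$$h_D(d):=\max_{v\in D}\langle v,d\rangle,\qquad D_d:=\Argmax_{v\in D}\langle v,d\rangle .$$
We call $\langle v,d\rangle$ the \emph{value} of $v$, and say that $v$ \emph{beats} $v'$ if $\langle v,d\rangle\ge\langle v',d\rangle$. Thus ties are allowed.
\end{definition}

\begin{definition}
For a family $\Omega$ of convex sets, the \emph{converter} $F$ is given by
$$\Omega(d):=\cl\Conv\bigcup_{D\in\Omega}D_d,\qquad F(\Omega):=\{\Omega(d)\mid d\ne0\}.$$
\end{definition}

For a finite family the closure changes nothing. It is included because the conversion of a finite non-polyhedral family can be infinite. We write $\Omega_{n+1}=F(\Omega_n)$. The statement proposed in \cite{DR} and refuted in \cite{Ros} is the following.

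\begin{conjecture}\label{conj}
If $\Omega_0$ is a finite family of polytopes, then $\Omega_{n+2}=\Omega_n$ for all large $n$.
\end{conjecture}

For a finite family of intervals on the line, $\Omega_3=\Omega_1$ \cite[Proposition~1.1]{DP}. A single set is just as simple, so two sets in the plane is the first case in which anything else can happen.

\begin{lemma}\label{lem:one}
If $\Omega_0=\{P\}$ with $P$ compact and convex, then $\Omega_2=\Omega_0$.
\end{lemma}
\begin{proof}
The family $\Omega_1$ contains $\{v\}$ for every exposed point $v$ of $P$. Since $P$ is the closed convex hull of these points \cite[Theorem~18.7]{Rock}, we get $\Omega_1(d)=P$ for every $d$.
\end{proof}

\begin{definition}
Let $\dist(\Omega,\Omega')$ be the infimum of all $\varepsilon$ such that every member of either family is within Hausdorff distance $\varepsilon$ of a member of the other. A map $\Theta$ from a compact metric space to families is an \emph{embedding} if it is continuous for $\dist$ and $\dist(\Theta(z),\Theta(z'))>0$ whenever $z\ne z'$.
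\end{definition}

Two families are at distance zero exactly when they have the same closure in the Hausdorff metric. On the image of an embedding, $\dist$ is a metric, and the embedding is a homeomorphism onto that image.

For a family $\cD$ of sets that need not be convex, we say that a direction $d$ \emph{selects} the points of $D_d$ from $D\in\cD$. Put
$$\cD[d]:=\cl\bigcup_{D\in\cD}D_d,\qquad \hF(\cD):=\{\cD[d]\mid d\neq0\},$$
and let $\Conv\cD$ be the family of convex hulls of the members of $\cD$. We have $(\Conv D)_d=\Conv(D_d)$, and closure commutes with convex hull on bounded sets. Hence
\begin{equation}\label{eq:conv}
F(\Conv\cD)=\Conv\hF(\cD).
\end{equation}

\section*{A configuration on a parabola}

The goal of this section is Proposition~\ref{prop:step}, which computes the double conversion for a class of families in the plane. We first describe the points, and then the two kinds of families between which the converter alternates.

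Let $Y\subseteq[4,5]$ be a compact set with $4\in Y$. Put
$$o=(0,0),\quad w=(0,15),\quad t=(0,68),\quad k^\pm=(\pm18,-40),$$
$$a_x=(-x,x^2),\qquad b_x=(x,x^2).$$
We write $a(X)=\{a_x\mid x\in X\}$ and $b(X)=\{b_x\mid x\in X\}$. The first convex set is
$$P:=\Conv V_P,\qquad V_P:=\{t,w\}\cup a(Y)\cup b(Y).$$
Symmetry and mirror images always refer to the vertical axis.

\begin{definition}
A symmetric compact convex set $Q$ is \emph{admissible} if, for each $|\sigma|\le2$, the face $Q_{(\sigma,1)}$ is a single point $q_\sigma\in[-1,1]\times[-2,0]$, with $q_0=o$, and
$$Q=\Conv V_Q,\qquad V_Q:=\{k^-,k^+\}\cup\{q_\sigma\mid |\sigma|\le2\}.$$
\end{definition}

The triangle $\Conv\{o,k^-,k^+\}$ is admissible, with $q_\sigma=o$ for all $|\sigma|\le2$. In general $q_\sigma$ is continuous in $\sigma$, being a unique maximiser, so $V_Q$ is compact. Fix an admissible $Q$ and put
$$V:=V_P\cup V_Q,\qquad h:=\min(h_P,h_Q),\qquad \cD_0:=\{V_P,V_Q\},\qquad \cD_{n+1}:=\hF(\cD_n).$$
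By \eqref{eq:conv}, the conversions of $\Omega_0=\{P,Q\}$ are $\Omega_n=\Conv\cD_n$.

The slope of the line from $o$ to $b_x$ is $x$. The slope of the line from $k^-$ to $a_x$ is
$$g(x):=\frac{x^2+40}{18-x}=x-\frac{2(x-4)(5-x)}{18-x}.$$
On $[4,5]$ the function $g$ is strictly increasing, with $g(4)=4$, $g(5)=5$ and $g(x)\le x$. The difference between these two slopes will produce the magnification.

We call the directions $(s,1)$ with $|s|\le6$ \emph{high}, and all other directions \emph{low}.

\begin{lemma}\label{lem:geo}
The following comparisons hold.
\begin{itemize}
\item[(1)] We have $V_{(s,1)}=\{t\}$ for $|s|<6$, and $V_{(\pm6,1)}=\{t,k^\pm\}$. For low $d$, the set $V_d$ is $\{k^+\}$, $\{k^-\}$ or $\{k^-,k^+\}$ according as $d_1>0$, $d_1<0$ or $d_1=0$. Thus $h=h_Q$ in high directions and $h=h_P$ in low directions.
\item[(2)] In a direction $(s,1)$ with $|s|\le5/2$, every point of $V_P$ has a larger value than every point of $V_Q$.
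\item[(3)] The set $V_Q$ lies on the graph of a concave function on $[-18,18]$. If $d_1\ge\frac52|d_2|$, the value in direction $d$ increases strictly along $V_Q$ from left to right.
\item[(4)] In a high direction $(s,1)$, the value of $a_x$ increases strictly with $x$. The point $a_x$ beats $b_u$ if and only if $s\le x-u$, and it beats $w$ if and only if $s\le x-15/x$. The point $w$ beats all of $V_Q$ if and only if $|s|\le55/18$. For $s\le2$, the point $a_x$ beats all of $V_Q$ if and only if $s\ge-g(x)$.
\item[(5)] In a direction $(m,-1)$ with $5/2\le m\le6$, the values on $V_P$ decrease strictly in this order: the points $b_x$ with $x$ increasing, then $w$, then the points $a_x$ with $x$ increasing, then $t$. The points $w$, $a_x$, $t$ beat $k^-$ if and only if $m\ge55/18$, $m\ge g(x)$, $m=6$, respectively.
\end{itemize}
\end{lemma}
\begin{proof}
The triangle with vertices $t,k^-,k^+$ is given by $-40\le v_2\le68-6|v_1|$. All other points of $V$ lie in its interior, which gives (1). For (2), note that $v_2-\frac52|v_1|\ge6$ on $V_P$, while $v_2+\frac52|v_1|\le5$ on $V_Q$.

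The upper boundary of $Q$ consists of the points $q_\sigma$ and the segments from $q_{\pm2}$ to $k^\pm$. Its slopes are at most $40/17<5/2$ in absolute value, which gives (3). In particular, $h_Q(s,1)=18|s|-40$ for $|s|\ge5/2$.

In direction $(s,1)$ the values of $a_x$, $b_u$, $w$ are $x^2-sx$, $u^2+su$, $15$. Together with (2) and the formula for $h_Q$, this gives (4). In (5), the values of $b_x$, $w$, $a_x$, $t$, $k^-$ are
$$mx-x^2\ge-25/2,\qquad -15,\qquad -mx-x^2\in[-55,-26],\qquad -68,\qquad 40-18m,$$
and the claims follow.
\end{proof}

The families at odd times will be described by one function, which tells how far a high direction can turn to the right before $a_x$ is lost.

\begin{definition}
A \emph{profile} is an upper semicontinuous function $r:Y\to[0,2]$. We write $K_r(\sigma):=\{x\in Y\mid r(x)\ge\sigma\}$. For a high direction $d=(s,1)$, let $A_r(d)$ be the set
$$(V_Q)_d\cup\{t\}\cup\{a_x\mid x\in Y,\ -g(x)\le s\le r(x)\}\cup\{b_x\mid x\in Y,\ -r(x)\le s\le g(x)\},$$
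together with $w$ if $|s|\le55/18$. For a low direction $d$, let
$$A_r(d):=(V_P)_d\cup\{v\in V_Q\mid \langle v,d\rangle\ge h_P(d)\text{ and $v$ beats $k^-$ or $k^+$}\}.$$
These sets are compact, and they form the family $\cA_r$.
\end{definition}

At even times a partial description is enough. Put $Y_m:=\{x\in Y\mid g(x)\le m\}$.

\begin{definition}\label{def:type}
Let $X_m\subseteq Y_m$, for $0\le m<6$, be compact sets, possibly empty, that increase with $m$. A symmetric family $\cB$ of subsets of $V$ has \emph{type} $(X_m)$ if the following hold.
\begin{itemize}
\item[(a)] $V_P,V_Q\in\cB$, and $h_B\ge h$ for all $B\in\cB$.
\item[(b)] Every member of $\cB$ that meets $V_Q$ contains $k^-$ or $k^+$. Every $v\in V_Q$ is the rightmost point of $B\cap V_Q$ for some $B\in\cB$.
\item[(c)] The nonempty sets $B\cap V_P$ with $B\in\cB$ and $t\notin B$ are exactly the sets
$$W_m:=\{w\}\cup a(Y_m)\cup b(X_m),\qquad 55/18\le m<6,$$
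and their mirror images.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:even}
Let $\cB$ have type $(X_m)$, and put
\begin{equation}\label{eq:r}
r(x):=\min\big(\{x-15/x\}\cup\{x-u\mid u\in X_{g(x)}\}\big),\qquad x\in Y.
\end{equation}
If $r$ is upper semicontinuous, then it is a profile and $\hF(\cB)=\cA_r$.
\end{lemma}
\begin{proof}
Every $u\in X_{g(x)}\subseteq Y_{g(x)}$ satisfies $u\le x$, so $0\le r\le2$. We show that each direction $d$ selects exactly the points of the compact set $A_r(d)$.

Let $d=(s,1)$ be high. By (a), every selected point has value at least $h_Q(d)$. As $V_Q\in\cB$, the selected points of $V_Q$ are exactly those of $(V_Q)_d$. A point of $V_P$ is selected if and only if it beats all of $V_Q$ and is a maximiser on some $B\cap V_P$. If $t\in B$, the only such maximiser is $t$, and this case occurs for $B=V_P$. Since $W_{55/18}=\{w\}$, the point $w$ is selected if and only if $|s|\le55/18$.

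Now consider $a_x$, using Lemma~\ref{lem:geo}(4). The smallest $W_m$ containing $a_x$ is $W_{g(x)}$, and $x=\max Y_{g(x)}$. Hence $a_x$ is a maximiser on some $W_m$ if and only if $s\le r(x)$. If $a_x$ belongs to the mirror image of $W_m$, then $x\in X_m\subseteq Y_m$, so $b_x$ belongs to it too. There $a_x$ can be a maximiser only for $s\le0$, which adds nothing. Therefore $a_x$ is selected if and only if $-g(x)\le s\le r(x)$. The statement for $b_x$ follows by symmetry.

Let $d$ be low. By symmetry we may assume $d_1\ge0$. By (a), every selected point has value at least $h_P(d)$, and the selected points of $V_P$ are exactly those of $(V_P)_d$. By (b), a selected point of $V_Q$ beats $k^-$ or $k^+$, so it lies in $A_r(d)$.

Conversely, let $v\in A_r(d)\cap V_Q$. Then $v$ beats $k^-$ and all of $V_P$. It also beats every point of $V_Q$ to its left. For $d_2>0$ this follows from Lemma~\ref{lem:geo}(3), since $d_1>6d_2$. For $d_2\le0$ the value along the concave graph is a convex function of the first coordinate, so its maximum between $k^-$ and $v$ is attained at $v$. Thus $v$ is selected from a set $B$ in which it is the rightmost point of $B\cap V_Q$.
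\end{proof}

\begin{lemma}\label{lem:odd}
Let $r$ be a profile, and write $\ell(\sigma):=\min K_r(\sigma)$ for $0\le\sigma\le\max r$. Put
\begin{equation}\label{eq:X}
X_m:=\cl\{\ell(\sigma)\mid b_{\ell(\sigma)}\text{ beats }q_{-\sigma}\text{ in direction }(m,-1)\}.
\end{equation}
If $X_m\subseteq Y_m$ for $0\le m<6$, then $\hF(\cA_r)$ has type $(X_m)$.
\end{lemma}
\begin{proof}
The sets $X_m$ increase with $m$, since $b_{\ell(\sigma)}$ lies to the right of $q_{-\sigma}$. Write $A(d)=A_r(d)$ and $B(f)=\cA_r[f]$. The definition and Lemma~\ref{lem:geo} give two properties.
\begin{itemize}
\item[(i)] $A(d)$ meets both $V_P$ and $V_Q$, contains $V_d$, and lies in $\{v\mid\langle v,d\rangle\ge h(d)\}$.
\item[(ii)] $A(d)\cap V_Q=(V_Q)_d$ for high $d$, and $A(d)\cap V_P=(V_P)_d$ for low $d$. Also, $A(\pm6,1)=\{t,k^\pm\}$.
\end{itemize}

\emph{Part (a).} The set $B(f)$ meets every $A(d)$, so $h_{B(f)}\ge h$ by (i). Each point of $V_P$ is the only point of $V_P$ in some $A(d)$: take $d=(6,1)$, $(0,-1)$ or $(\pm2x,-1)$. As $V_P$ lies strictly above $V_Q$, we get $B(0,1)=V_P$. In the same way, the directions $(\pm6,1)$ and $(\sigma,1)$ with $|\sigma|\le2$ give $B(0,-1)=V_Q$.

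\emph{Part (b).} Suppose that $B(f)$ meets $V_Q$. By symmetry we may assume $f_1\le0$. If $k^-\in V_f$, then $f$ selects $k^-$ from $A(-6,1)$. Otherwise $f=(-s,1)$ with $0\le s<6$. Some point of $V_Q$ beats some point of $V_P$, so $s>5/2$ by Lemma~\ref{lem:geo}(2). Then $k^-$ has the largest value on $V_Q$ and $b_4$ has the smallest value on $V_P$, so $k^-$ beats $b_4$. The set $A(5/2,-1)$ contains $k^-$, and its only point of $V_P$ is $b_4$. Hence $k^-\in B(f)$.

The point $k^+$ is rightmost in $V_Q=B(0,-1)$. For any other $v\in V_Q$, let $m$ be the slope of the line from $v$ to $b_4$, and put $d=(m,-1)$. We have $5/2<m\le6$, so
$$\langle v,d\rangle=\langle b_4,d\rangle=h_P(d).$$
By Lemma~\ref{lem:geo}(3), $v$ beats $k^-$ in direction $d$. Thus $v\in A(d)$, and by (i) the direction $-d$ selects $v$ from $A(d)$. Every member of $\cA_r$ meets $V_P$, so all $v'\in B(-d)$ satisfy $\langle v',d\rangle\le h_P(d)$. By Lemma~\ref{lem:geo}(3), $v$ is the rightmost point of $B(-d)\cap V_Q$.

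\emph{Part (c).} Unless $f=(m,-1)$ with $|m|<6$, the direction $f$ selects $t$ from $\{t,k^-\}$ or $\{t,k^+\}$. So let $f=(m,-1)$, where by symmetry $0\le m<6$. If $m\le5/2$, no point of $V_P$ is selected, by Lemma~\ref{lem:geo}(2). Let $m>5/2$. Then $k^-$ has the smallest value on $V_Q$, so a selected point of $V_P$ must beat $k^-$. By Lemma~\ref{lem:geo}(5), $t$ is not selected, $w$ can be selected only if $m\ge55/18$, and $a_x$ only if $m\ge g(x)$.

Under these conditions $w$ and $a_x$ are indeed selected, from the sets
$$A(-55/18,1)=\{k^-,t,w\}\cup a(Y),\qquad A(-g(x),1)=\{k^-,t\}\cup a(Y\cap[x,5]).$$

It remains to find the selected points of $b(Y)$. From a set containing $k^+$, only $k^+$ is selected. This disposes of the low directions $d$, since $b_x\in(V_P)_d$ forces $d_1>0$, and of the high directions $(s,1)$ with $s>5/2$. For $0<s\le5/2$, the set $A(s,1)$ contains $b_4$ and a point of $V_Q$ with $v_1\ge0\ge v_2$, which beats $o$. So it can yield only $b_4$, and only when $A(0,1)$ does.

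Finally, for $0\le\sigma\le6$ we have $A(-\sigma,1)\cap b(Y)=b(K_r(\sigma))$. If this is nonempty, then $\sigma\le\max r\le2$. The only point of $V_Q$ in $A(-\sigma,1)$ is then $q_{-\sigma}$, and its best point of $V_P$ is $b_{\ell(\sigma)}$. Hence $B(f)\cap b(Y)=b(X_m)$. Therefore $B(f)\cap V_P=W_m$ for $m\ge55/18$. For smaller $m$ this intersection is empty, because $X_m\subseteq Y_m=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:start}
We have $\cD_3=\cA_{r_0}$, where $r_0(x):=x-15/x$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:even}, it is enough to show that $\cD_2$ has type $(X_m)$ with all $X_m$ empty. The members of $\cD_1$ are $A(d)=(V_P)_d\cup(V_Q)_d$, and they satisfy (i) and (ii) of the previous proof. Part (a) and the first paragraph of part (c) used only these properties, so they still apply.

To finish (c), note that $A(-1/8,-1)=\{w,k^-\}$ and $A(-2x,-1)=\{a_x,k^-\}$. These sets yield $w$ for $m\ge55/18$ and $a_x$ for $m\ge g(x)$. If $b_x\in A(d)$, then $d$ is low and $d_1>0$, so $k^+\in A(d)$. Thus no direction $(m,-1)$ with $0\le m<6$ selects $b_x$.

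For (b), observe that a point $q_\sigma$ lies in $A(d)$ only for high $d$, and hence only together with $t$. If $V_f$ contains $k^-$ or $k^+$, then so does $\cD_1[f]$. Otherwise $V_f=\{t\}$ and no $q_\sigma$ is selected. This proves the first claim of (b).

The point $k^+$ is rightmost in $V_Q$. For any other $v\in V_Q$, take $f=(-1,\tau)$ with $\tau=-v_1/(68-v_2)$, so that $-1/68\le\tau\le1/6$. Then $v$ and $t$ have the same value, and $v$ is selected from $\{t,v\}\in\cD_1$. By Lemma~\ref{lem:geo}(3), every $q_\sigma$ to the right of $v$ has a smaller value than $t$, so it is not selected. Neither is $k^+$, which is the unique minimiser on $V$. Hence $v$ is the rightmost point of $\cD_1[f]\cap V_Q$.
\end{proof}

\begin{definition}
A point $x\in Y$ is a \emph{record} of a profile $r$ if $r(u)<r(x)$ for all $u\in Y$ with $u<x$. Let $L(r)$ be the set of records, which always contains $4$. Put
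$$(\Phi r)(x):=x-\sup\big(L(r)\cap[4,g(x)]\big),\qquad x\in Y.$$
\end{definition}

\begin{proposition}\label{prop:step}
Let $r$ be a profile such that $\Phi r$ is upper semicontinuous, and suppose that $q_\sigma=o$ for $|\sigma|\le\max r$. Then $\hF^2(\cA_r)=\cA_{\Phi r}$.
\end{proposition}
\begin{proof}
The numbers $\ell(\sigma)$ are exactly the records of $r$. In direction $(m,-1)$, the point $b_x$ beats $o$ if and only if $x\le m$. So \eqref{eq:X} gives $X_m=\cl\{x\in L(r)\mid x\le m\}$, which lies in $Y_m$ because $g(x)\le x$. Since $4\in X_{g(x)}$ and $4>15/x$, the function \eqref{eq:r} is $\Phi r$. Now apply Lemmas~\ref{lem:odd} and~\ref{lem:even}.
\end{proof}

\section*{The case of two polygons}

We first take $Y$ to consist of the two fixed points of $g$. By Lemma~\ref{lem:one}, the resulting counterexample to Conjecture~\ref{conj} has the least possible number of members.

\begin{theorem}\label{thm:polygons}
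Let $\Omega_0=\{P,Q\}$, where
$$P=\Conv\{(0,15),(\pm4,16),(\pm5,25),(0,68)\},\qquad Q=\Conv\{(0,0),(\pm18,-40)\}.$$
Then $\Omega_9=\Omega_5\ne\Omega_7$, so the conversions end in a cycle of length four.
\end{theorem}
\begin{proof}
Here $Y=\{4,5\}$ and $q_\sigma=o$ for all $|\sigma|\le2$, so Proposition~\ref{prop:step} applies to every profile. Write a profile as the pair $(r(4),r(5))$. If $r(5)>r(4)$, then $L(r)=\{4,5\}$ and $\Phi r=(0,0)$. Otherwise $L(r)=\{4\}$ and $\Phi r=(0,1)$. By Lemma~\ref{lem:start}, the profiles of $\cD_3,\cD_5,\cD_7,\cD_9$ are
$$(1/4,2),\qquad(0,0),\qquad(0,1),\qquad(0,0).$$
Hence $\Omega_9=\Omega_5$.

The direction $(1,1)$ gives the member $\Conv\{o,t,w,a_5,b_4,b_5\}$ of $\Omega_7$. It contains $a_5$ and none of $a_4,k^-,k^+$. A member of $\Omega_5$ that contains neither $k^-$ nor $k^+$ comes from a high direction $(s,1)$ with $|s|<5/2$. It contains $a_4$ if $s\le0$, and lies in the half-plane $v_1\ge0$ if $s>0$. Hence $\Omega_7\ne\Omega_5$.
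\end{proof}

\section*{The case of two convex sets}

The goal of this section is Theorem~\ref{thm:main}. We first show that the shape of $Q$ near $o$ can produce any slowly increasing smooth profile. Then we construct profiles on which $\Phi$ acts as a shift.

From now on $Y=[4,c]$ with $c=4.04$, and $\rho(x):=x-g(x)$. Since $g'(x)=364/(18-x)^2-1$, we have
\begin{equation}\label{eq:der}
\tfrac67\le g'\le\tfrac78\quad\text{and}\quad\tfrac18\le\rho'\le\tfrac17\qquad\text{on }[4,4.05].
\end{equation}

\begin{lemma}\label{lem:seed}
Let $r\in C^1(Y)$ satisfy $r(4)=0$ and $0\le r'\le1/100$. Then there is an admissible $Q$ with $q_\sigma=o$ for $|\sigma|\le1/4$ such that $\cD_5=\cA_r$.
\end{lemma}
\begin{proof}
Extend $r$ to a $C^1$ function on $[4,4.05]$ with the same bounds on $r'$. The function $\psi(x):=x-r(x)$ is strictly increasing, and its range contains $Y$. Put $\beta:=g\circ\psi^{-1}$ on $Y$. Then $\beta(4)=4$ and, by \eqref{eq:der}, $0<\beta'<0.9$. Also $g(x)\le\beta(x)\le x$.

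On $Y$ the function $r_0$ is strictly increasing, with $r_0(4)=1/4$ and $r_0(c)<1/3$. Define $\xi$ and $\eta$ on $Y$ by the linear differential equations
$$(\beta-r_0)\,\xi'=2x-\beta-\beta'\cdot(x+\xi),\qquad \eta'=r_0\,\xi',\qquad \xi(4)=\eta(4)=0.$$
As long as $|\xi|\le1/4$, the right side of the first equation lies between $x-0.9(x+1/4)>0$ and $4.08$, so $0<\xi'<2$. As $Y$ has length $0.04$, this holds throughout $Y$, and $0\le\eta\le\xi\le0.08$. The function $\beta\cdot(x+\xi)-x^2-\eta$ has derivative zero and vanishes at $4$. Thus
\begin{equation}\label{eq:beta}
\beta(x)\text{ is the slope of the line from }(-\xi(x),-\eta(x))\text{ to }b_x .
\end{equation}

The curve $(\xi,-\eta)$ starts at $o$, moves to the right, and has strictly decreasing slope $-r_0(x)$. The segment from its end to $k^+$ has slope less than $-2$. Let $Q$ be the convex hull of this curve, its mirror image and $k^\pm$. Then $Q$ is admissible, $q_\sigma=o$ for $|\sigma|\le1/4$, and $q_{-r_0(x)}=(-\xi(x),-\eta(x))$.

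By Lemma~\ref{lem:start}, $\cD_3=\cA_{r_0}$. For this profile, $\ell(\sigma)=4$ when $\sigma\le1/4$, and $\ell(r_0(x))=x$. By \eqref{eq:beta}, the sets \eqref{eq:X} are
$$X_m=\{x\in Y\mid\beta(x)\le m\}\subseteq Y_m .$$
We have $\max X_{g(x)}=\psi(x)\ge4$, so the function \eqref{eq:r} is $x-\psi(x)=r(x)$. Lemmas~\ref{lem:odd} and~\ref{lem:even} give $\cD_5=\cA_r$.
\end{proof}

\subsection*{The shift over the Hilbert cube}

Let $\Sigma$ be the space of arrays $\zeta=(\zeta_{n,j})_{n\ge0,\,j\ge1}$ with entries in $[0,1]$. It is compact and metrisable in the product topology. The \emph{shift} $T$ is given by $(T\zeta)_{n,j}=\zeta_{n+1,j}$.

Choose pairwise disjoint intervals $J_j=[y_j-\delta_j,\,y_j+\delta_j]\subset(g(c),c)$ with $\delta_j>0$, for $j\ge1$. Their images $g^n(J_j)$ under the iterates of $g$, for $n\ge0$, are pairwise disjoint subintervals of $Y$. We call them \emph{cells}. The entry $\zeta_{n,j}$ will be stored as a gap in the set of records inside the cell $g^n(J_j)$.

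\begin{lemma}\label{lem:gaps}
Fix $j\ge1$ and $\theta\in[0,1]$, and put $\lambda=\delta_j(1+\theta)/4$. The recursion
\begin{equation}\label{eq:rec}
\alpha_0=y_j,\quad\omega_0=y_j+\lambda,\qquad \alpha_{n+1}=\alpha_n-\rho(\omega_n),\quad\omega_{n+1}=g(\alpha_n)
\end{equation}
defines points $\alpha_n<\omega_n$ in the interior of $g^n(J_j)$. For each $n$, the pair $(\alpha_n,\omega_n)$ is a continuous and injective function of $\theta$.
\end{lemma}
\begin{proof}
Put $u_n=y_j-\lambda\sum_{i=1}^n6^{-i}$, so that $u_n>y_j-\lambda/5$. We prove by induction that
$$g^n(u_n)\le\alpha_n<\omega_n\le g^n(y_j+\lambda),\qquad \omega_n-\alpha_n\le7^{-n}\lambda .$$
This holds for $n=0$. By \eqref{eq:rec} we have $\omega_{n+1}-\alpha_{n+1}=\rho(\omega_n)-\rho(\alpha_n)$, which is positive and at most $7^{-n-1}\lambda$ by \eqref{eq:der}. Next, $\omega_{n+1}=g(\alpha_n)\le g^{n+1}(y_j+\lambda)$. Finally, the derivative of $g^{n+1}$ is at least $(6/7)^{n+1}$, so
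$$\alpha_{n+1}\ge g(\alpha_n)-7^{-n-1}\lambda\ge g^{n+1}(u_n)-7^{-n-1}\lambda\ge g^{n+1}(u_{n+1}).$$
The last claim holds because $g$ and $\rho$ are continuous and strictly increasing on $Y$.
\end{proof}

Let $\zeta\in\Sigma$. For the cell $g^n(J_j)$, apply Lemma~\ref{lem:gaps} with $\theta=\zeta_{n,j}$, and put
$$\gamma:=g^{-1}(\alpha_{n+1}),\qquad\alpha:=\alpha_n,\qquad\omega:=\omega_n .$$
Then $\gamma<\alpha<\omega$ are interior points of the cell, and $\alpha-g(\gamma)=\rho(\omega)$. Define
$$r_\zeta(x):=\begin{cases}x-g(\gamma)&\text{if $x\in(\gamma,\alpha]$ in some cell},\\ \rho(x)&\text{otherwise},\end{cases}
\qquad L_\zeta:=Y\setminus\bigcup_{\text{cells}}(\alpha,\omega].$$

\begin{lemma}\label{lem:shift}
The function $r_\zeta$ is a profile with $\max r_\zeta=\rho(c)<1/4$ and $L(r_\zeta)=L_\zeta$. Every profile $r$ with $L(r)=L_\zeta$ satisfies $\Phi r=r_{T\zeta}$.
\end{lemma}
\begin{proof}
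In a cell $I$, the function $r_\zeta$ increases continuously and strictly up to $\alpha$, where it equals $\rho(\omega)$. It then drops back to $\rho$, and regains the same value at $\omega$. All its values on $I$ lie in $\rho(I)$. As $\rho$ is strictly increasing, this gives the claims about the maximum and the records. It also gives, for $0\le s\le\rho(c)$,
\begin{equation}\label{eq:K}
K_{r_\zeta}(s)=\begin{cases}[s+g(\gamma),\alpha]\cup[\rho^{-1}(s),c]&\text{if $\rho(\gamma)<s\le\rho(\omega)$ in some cell},\\ [\rho^{-1}(s),c]&\text{otherwise}.\end{cases}
\end{equation}
These sets are closed, so $r_\zeta$ is upper semicontinuous.

Let $L(r)=L_\zeta$. If $g(x)\in L_\zeta$, then $(\Phi r)(x)=\rho(x)$. Otherwise $g(x)\in(\alpha_n,\omega_n]$ in some cell $g^n(J_j)$, and $n\ge1$ because $g(x)\le g(c)$. This happens exactly when $x\in(g^{-1}(\alpha_n),\alpha_{n-1}]$, and then $(\Phi r)(x)=x-\alpha_n$. All these numbers are computed with $\theta=\zeta_{n,j}=(T\zeta)_{n-1,j}$, so we have recovered the definition of $r_{T\zeta}$ in the cell $g^{n-1}(J_j)$.
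\end{proof}

\begin{lemma}\label{lem:embed}
Let $Q$ be admissible, with $q_\sigma=o$ for $|\sigma|\le1/4$. Then $\Theta_0(\zeta):=\Conv\cA_{r_\zeta}$ is an embedding of $\Sigma$, and $F^2\circ\Theta_0=\Theta_0\circ T$.
\end{lemma}
\begin{proof}
The identity follows from \eqref{eq:conv}, Proposition~\ref{prop:step} and Lemma~\ref{lem:shift}.

For a nonempty compact $K\subseteq Y$, put $S(K):=\Conv(\{o,t,w\}\cup b(Y)\cup a(K))$. By strict convexity of the parabola, $S(K)\cap a(Y)=a(K)$. So $S$ is continuous and injective on a compact space, and hence a homeomorphism onto its image. The only members of $\Theta_0(\zeta)$ that depend on $\zeta$ are the sets $S(K)$ with
$$K\in\cK_\zeta:=\{K_{r_\zeta}(s)\mid0<s\le\rho(c)\},$$
and their mirror images.

\emph{Continuity.} It is enough to show that $\cK_\zeta$ is continuous in $\zeta$. Fix $\zeta$ and $\varepsilon>0$, and use \eqref{eq:K}. If $\rho^{-1}(s)$ lies in no cell, then $K_{r_\zeta}(s)$ does not depend on $\zeta$. If it lies in a cell of length at most $\varepsilon$, then changing $\zeta$ moves this set by at most $\varepsilon$.

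Only finitely many cells $I$ remain, and each involves one entry of $\zeta$. The points $\rho(\gamma)$ and $\rho(\omega)$ cut $\rho(I)$ into three intervals of positive length. Match these intervals for $\zeta$ with those for $\zeta'$ by increasing affine maps. Since $\gamma,\alpha,\omega$ are continuous in the entry, \eqref{eq:K} shows that all matched sets are within $\varepsilon$ when $\zeta'$ is close enough to $\zeta$. Then $\dist(\cK_\zeta,\cK_{\zeta'})\le\varepsilon$.

\emph{Separation.} Every member of $\Theta_0(\zeta)$ other than the sets $S(K)$ with $K\in\cK_\zeta$ has one of three properties: it contains $k^-$ or $k^+$, it contains $a(Y)$, or it lies in the half-plane $v_1\ge0$. These properties pass to Hausdorff limits, and $S(K)$ has none of them when $K\ne Y$. So the closure of $\Theta_0(\zeta)$ determines all members $K\ne Y$ of the closure of $\cK_\zeta$. Their minima, together with $4$, form the set
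$$\cl L_\zeta=Y\setminus\bigcup_{\text{cells}}(\alpha,\omega).$$
This set determines $\alpha$ and $\omega$ in every cell, and hence $\zeta$, by Lemma~\ref{lem:gaps}. Thus different arrays give families at positive distance.
\end{proof}

\begin{theorem}\label{thm:main}
Let
$$P=\Conv\big(\{(0,15),(0,68)\}\cup\{(\pm x,x^2)\mid4\le x\le4.04\}\big).$$
Let $Z$ be a compact metric space, let $\varphi:Z\to Z$ be continuous, and let $z\in Z$. Then there are a compact convex set $Q\subset\R^2$ and an embedding $\Theta$ of $Z$ into the families of planar convex sets such that $F^2\circ\Theta=\Theta\circ\varphi$, and the conversions of $\Omega_0=\{P,Q\}$ satisfy
$$\Omega_{2n+7}=\Theta(\varphi^n(z))\qquad\text{for all }n\ge0 .$$
\end{theorem}
\begin{proof}
We use the standard coding of a dynamical system by its orbits. Scale the metric $d_Z$ of $Z$ to be at most $1$, take a dense sequence $(z_j)$ in $Z$, and put $\kappa(z')_{n,j}:=d_Z(\varphi^n(z'),z_j)$. Then $\kappa:Z\to\Sigma$ is continuous and injective, and $T\circ\kappa=\kappa\circ\varphi$.

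Choose $\zeta\in\Sigma$ with $T\zeta=\kappa(z)$. Let $\Gamma$ be the union of its intervals $[\alpha,\omega]$ over all cells, and put
$$r(x):=\frac1{100}\int_4^x\ \inf_{y\in\Gamma}|u-y|\ du,\qquad x\in Y.$$
We claim that $L(r)=L_\zeta$. The function $r$ is nondecreasing, so $x$ fails to be a record exactly when some nonempty interval $(u,x)$ lies in $\cl\Gamma$. This is the case for every $x\in(\alpha,\omega]$. Conversely, such an interval meets some $[\alpha,\omega]$. The other interior points of that cell are not in $\cl\Gamma$, so $(u,x)\subseteq[\alpha,\omega]$ and $x\in(\alpha,\omega]$. This proves the claim.

Let $Q$ be given by Lemma~\ref{lem:seed}, so that $\cD_5=\cA_r$. As $\max r<1/4$, Proposition~\ref{prop:step} and Lemma~\ref{lem:shift} give $\cD_7=\cA_{r_{T\zeta}}$, and hence $\Omega_7=\Theta_0(\kappa(z))$. By Lemma~\ref{lem:embed}, the map $\Theta:=\Theta_0\circ\kappa$ has all the required properties.
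\end{proof}

\begin{corollary}\label{cor}
Among exhausters $\Omega_0$ consisting of two compact convex sets in the plane, the following occur.
\begin{itemize}
\item[(1)] For every $p\ge1$, there is one whose conversions end in a cycle of length exactly $2p$.
\item[(2)] There is one with $\limsup_{n\to\infty}\dist(\Omega_{n+p},\Omega_n)>0$ for every $p\ge1$. It can be chosen so that every continuous self-map of a compact metric space is topologically conjugate to the restriction of $F^2$ to a compact invariant set of subsequential limits of $(\Omega_n)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (1), let $\varphi$ be a cyclic permutation of $p$ points. Then $\Omega_7$ has least period $p$ under $F^2$. Its period under $F$ is even. Indeed, $P\in\Omega_n$ for even $n$ by Definition~\ref{def:type}(a), while for odd $n$ every member of $\Omega_n$ meets $Q$, and $P\cap Q=\emptyset$.

For (2), take $Z=\Sigma$ and $\varphi=T$. Form $z$ by concatenating all finite blocks of rows from a countable dense subset of the Hilbert cube, each block infinitely often. Every $\zeta\in\Sigma$ is then the limit of a subsequence $T^{n_i}z$, so $\Omega_{2n_i+7}\to\Theta(\zeta)$. The coding $\kappa$ embeds every compact metric dynamical system in $(\Sigma,T)$, which gives the second statement. Given $p$, choose $\zeta$ with $T^p\zeta\ne\zeta$. Then
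$$\dist(\Omega_{2n_i+7+2p},\Omega_{2n_i+7})\longrightarrow\dist(\Theta(T^p\zeta),\Theta(\zeta))>0,$$
and the first statement follows from the triangle inequality.
\end{proof}

Thus the eventual periodicity of polyhedral exhausters depends on having finitely many vertices. Having finitely many members does not give it, even in an approximate form. The sets in Theorem~\ref{thm:main} and Corollary~\ref{cor} are not polygons, and for two polygons we have exhibited only a cycle of length four. We do not know whether the cycle lengths of pairs of polygons are bounded.

\end{document}
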